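\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dX}{d_{\mathbb{X}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\WD}{\textsf{WD}$^*$}
\newcommand{\tD}{\widetilde{\Delta}}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of the Bias Bound for Constant Stepsize Stochastic Approximation with Decision-Dependent Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
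We give a short, self-contained proof of the $\cO(\alpha)$ stationary bias bound of Hadavi, Mou, Samsonov and Wai for stochastic approximation (SA) with stepsize $\alpha$ and decision-dependent Markovian noise. The proof consists of a one-step drift inequality and one identity, which is integrated against two measures. It uses no higher moments, second-order expansion or mixing-time argument, and it shows that the non-singularity hypothesis of the theorem is automatic. The original proof uses that the derivative in the Poisson--G\^ateaux condition (\WD) is Lipschitz in the state, whereas the printed statement asks only that it be bounded. We obtain $\cO(\alpha)$ in the Lipschitz case, and also for bounded derivatives when the kernel is Lipschitz in total variation. Under boundedness alone the printed statement is false: our argument gives $\cO(\alpha^{3/4})$, and an explicit example attains this rate.
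\end{abstract}

\section{Introduction}
\label{sec:intro}
Stochastic approximation \citep{robbins} finds a zero of a function that can be observed only through noise. In the decision-dependent setting, each $\theta\in\R^d$ selects a Markov kernel $P_\theta$ on a space $\X$, with invariant law $\pi_\theta$. The target $\theta^*$ solves
\[
\bar g(\theta^*)=0,\qquad \bar g(\theta):=\int_\X g(\theta,x)\,\pi_\theta(\mathrm dx).
\]
With a constant stepsize $\alpha>0$ and centered noise fields $\xi_k$, the algorithm is
\begin{equation}
\label{eq:sa}
X_{k+1}\sim P_{\theta_k}(X_k,\cdot),\qquad
\theta_{k+1}=\theta_k+\alpha\bigl(g(\theta_k,X_{k+1})+\xi_{k+1}(\theta_k)\bigr).
\end{equation}
At stationarity, the iterates typically fluctuate around $\theta^*$ on the scale $\sqrt\alpha$. Averaging removes these fluctuations but leaves the bias $\E[\theta_k]-\theta^*$.

The main theorem of \citet[Theorem~4.4]{hadavi} bounds this bias by $\cO(\alpha)$ without assuming that $\theta\mapsto P_\theta$ is globally smooth. Their condition \WD\ requires differentiability only at $\theta^*$, and only when the kernel acts on one solution of the Poisson equation. Their proof first establishes finite-time moment bounds by induction. It then expands $g$ to second order and decorrelates the iterate from the noise over windows of length $\log(1/\alpha)$.

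Our strategy is to remove the state dependence from the update before taking expectations. We construct a function $w(\theta,x)$, affine in $\theta$, such that
\[
g+P_\theta w-w=A(\theta-\theta^*)+\text{remainder},
\]
where $A$ is a constant matrix. Integrating against $\pi_\theta$ shows that $A$ is invertible. Integrating against the stationary law of \eqref{eq:sa} bounds $A$ times the bias. Our contributions are as follows.
\begin{itemize}[noitemsep,leftmargin=*]
\item We obtain the only moment bound that is needed, a stationary mean square error of $\cO(\alpha)$, from a single step of the recursion (Theorem~\ref{thm:mse}).
\item We prove the $\cO(\alpha)$ bias bound under weaker hypotheses than the original proof uses (Theorem~\ref{thm:bias}). Fourth moments, higher derivatives of $g$, uniqueness of the stationary law and the non-singularity hypothesis are all unnecessary.
\item We show that one hypothesis, used in the original proof but missing from its statement, cannot be dropped. Without it, the optimal rate is $\alpha^{3/4}$ (Theorems~\ref{thm:bias} and~\ref{thm:lower}). It can be replaced by a total variation condition that is easy to check.
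\end{itemize}

\paragraph{Related Work.}
A bias of order $\alpha$ was established by \citet{dieuleveut} for independent noise, and by \citet{huo} and \citet{lauand} for nonlinear SA driven by a fixed Markov kernel. Also for decision-independent noise, \citet{zhang} show that a non-differentiable mean field can produce a bias of order $\sqrt\alpha$. Decision-dependent kernels are treated by \citet{allmeier} and, with two timescales, by \citet{lamouri}. Both papers assume a finite state space, bounded iterates and a mean field that is at least twice differentiable. We know of no proof in the present setting other than that of \citet{hadavi}.

\paragraph{Notation.}
We use $\|\cdot\|$ for the Euclidean norm and the induced operator norm. We write $\Delta=\theta-\theta^*$, $\Delta_k=\theta_k-\theta^*$, $P_*=P_{\theta^*}$ and $\pi_*=\pi_{\theta^*}$. Kernels act on the state variable only, so $P_\theta f(\theta,x)=\int f(\theta,y)P_\theta(x,\mathrm dy)$. For a vector- or matrix-valued function $f$ on the metric space $(\X,\dX)$, we denote by $\|f\|_\infty$ its supremum norm and by $[f]_\beta$ its $\beta$-H\"older constant. The Wasserstein distance of order $p$ is $W_p$. The constant $C$ may change from line to line. It depends only on the model, and never on $\alpha$, the time index, the point $(\theta,x)$ or the choice of stationary law.

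\section{Preliminaries and Problem Setup}
\label{sec:setup}
The following standing assumptions involve constants $L,\mu>0$ and $r\in(0,1)$. The first two concern the update map and the mean field.

\begin{assumption}
\label{ass:g}
For all $\theta,\theta',x,x'$, we have $\|g(\theta,x)-g(\theta',x')\|\le L(\|\theta-\theta'\|+\dX(x,x'))$. There is a Lipschitz map $J:\X\to\R^{d\times d}$ such that, for all $\theta,x$,
\[
\|g(\theta,x)-g(\theta^*,x)-J(x)\Delta\|\le L\|\Delta\|^2 .
\]
\end{assumption}

\begin{assumption}
\label{ass:mono}
We have $\bar g(\theta^*)=0$ and $\langle\Delta,\bar g(\theta)\rangle\le-\mu\|\Delta\|^2$ for all $\theta$.
\end{assumption}

The next two concern the sources of randomness.

\begin{assumption}
\label{ass:noise}
The process $(\theta_k,X_k)$ is a time-homogeneous Markov chain. From every initial state $z=(\theta,x)$, we have $\E_z[\xi_1(\theta)]=0$ and $\E_z\|\xi_1(\theta)\|^2\le L(1+\|\Delta\|^2)$.
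\end{assumption}

\begin{assumption}
\label{ass:kernel}
The space $\X$ is compact, and for all $\theta,\theta',x,x'$,
\[
W_1\bigl(P_\theta(x,\cdot),P_{\theta'}(x',\cdot)\bigr)\le r\,\dX(x,x')+L\|\theta-\theta'\| .
\]
\end{assumption}

These conditions follow from Assumptions~2.1--2.4 of \citet{hadavi}, with $J=\partial_\theta g(\theta^*,\cdot)$ and using $W_1\le W_2$.\footnote{Their Assumption~2.1 has $\dX(x,x')$ on the right-hand side and $x$ in both terms on the left. We read the second $x$ as $x'$, as their proofs do.} By the contraction principle, each $P_\theta$ has a unique invariant law $\pi_\theta$. The next lemma contains everything we need about the Poisson equation.

\begin{lemma}
\label{lem:poisson}
Let Assumptions~\ref{ass:g} and~\ref{ass:kernel} hold, and let $f$ be $\beta$-H\"older on $\X$, where $0<\beta\le1$.
\begin{enumerate}[leftmargin=*,itemsep=0mm]
\item We have $\|P_\theta f(x)-P_{\theta'}f(x')\|\le[f]_\beta\,\bigl(r\,\dX(x,x')+L\|\theta-\theta'\|\bigr)^\beta$.
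\item The function $\hat f:=\sum_{t\ge0}(P_*^tf-\pi_*f)$ is $\beta$-H\"older and solves $\hat f-P_*\hat f=f-\pi_*f$.
\item The function $u(\theta,x):=\sum_{t\ge1}\bigl(P_\theta^tg(\theta,x)-\bar g(\theta)\bigr)$ is bounded and satisfies
\begin{equation}
\label{eq:u}
P_\theta(g+u)(\theta,x)=u(\theta,x)+\bar g(\theta),\qquad
\|u(\theta,x)-u(\theta',x)\|^2\le C\|\theta-\theta'\| .
\end{equation}
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:poisson}. Part~3 gives only H\"older continuity in $\theta$, which is enough for our purposes.

\subsection{Relation to Prior Works}
Condition \WD, and its use to linearize the effect of the kernel on the bias, are due to \citet{hadavi}. We use none of their lemmas. Our drift inequality replaces the finite-time analysis in their Appendix~B. Our identity replaces their four-term bias decomposition and their decorrelation estimate, Lemma~4.3. Their results on higher moments, weak convergence and the central limit theorem are not needed, and we do not reprove them.

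The other ingredients are classical. The treatment of Markovian noise by the Poisson equation goes back to \citet{metivier}, and H\"older dependence on the parameter already appears in \citet{benveniste}. For the Poisson equation under Wasserstein contraction, see \citet{hofstadler}. Adding a Poisson correction to a Lyapunov function is the perturbed test function method \citep{kushner}; see \citet{liu} for a recent use. The passage from a drift inequality to a stationary moment bound is standard \citep{glynn}.

Of our two integrations, the first is a form of the perturbation formula of \citet{schweitzer}. The second follows the bias representation of \citet[Lemma~2.3]{lauand}, which uses the exact Poisson solution for a fixed kernel. What we add is an affine approximate solution for decision-dependent kernels. It is built from $P_*$ alone, and it is Lipschitz in $\theta$ by construction.

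\section{Second Moment of the SA Process}
\label{sec:mse}
This section provides the stability estimate. Finiteness of the stationary second moment is part of the conclusion.

\begin{theorem}
\label{thm:mse}
Under Assumptions~\ref{ass:g}--\ref{ass:kernel}, there is $\alpha_0\in(0,1]$ such that, for $\alpha\le\alpha_0$, every stationary version of \eqref{eq:sa} satisfies
\[
\E\|\Delta_0\|^2\le C\alpha,\qquad \E\|\theta_1-\theta_0\|\le C\alpha .
\]
\end{theorem}

\paragraph{Proof Sketch.}
By \eqref{eq:u}, the corrected error $\Delta_k+\alpha u(\theta_k,X_k)$ has conditional mean increment $\alpha(\bar g(\theta_k)+e)$, with $\|e\|^2\le C\alpha(1+\|\Delta_k\|^2)$. When we expand its square, Young's inequality leaves only $\|e\|^2$. This is why the H\"older exponent $1/2$ suffices. Appendix~\ref{app:mse} gives the complete proof.

\section{Bias Characterization}
\label{sec:bias}
We now turn to the mean of the stationary law.

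\begin{assumption}
\label{ass:stat}
For all sufficiently small $\alpha$, the chain $(\theta_k,X_k)$ has an invariant probability measure.
\end{assumption}

Fix any such measure, start the chain from it, and set $\Bias(\alpha):=\E[\Delta_0]$. Theorem~\ref{thm:mse} gives $\|\Bias(\alpha)\|=\cO(\sqrt\alpha)$. To improve on this we use the local regularity of the kernel.

\subsection{Bias Bound via an Affine Corrector}
Let $h$ be the Poisson solution that Lemma~\ref{lem:poisson}(2) assigns to $g(\theta^*,\cdot)$. It is Lipschitz and satisfies $h-P_*h=g(\theta^*,\cdot)$. In \citet{hadavi} it is denoted by $\hat g(\theta^*,\cdot)$. The following is their Assumption~4.2 without its non-singularity requirement.

\begin{assumption}[\WD]
\label{ass:wd}
There is a bounded map $\Lambda_*:\X\to\R^{d\times d}$ such that, for all $\theta$ in a neighborhood of $\theta^*$,
\begin{equation}
\label{eq:wd}
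\|(P_\theta-P_*)h-\Lambda_*\Delta\|_\infty\le C\|\Delta\|^2 .
\end{equation}
\end{assumption}

Adding $P_\theta h-h$ to $g$ cancels the term $g(\theta^*,x)$ and leaves $(J+\Lambda_*)(x)\Delta$ at first order. A second Poisson equation replaces this coefficient by its mean. We therefore define
\[
B:=J+\Lambda_*,\qquad A:=\pi_*B,\qquad w(\theta,x):=h(x)+\hat B(x)\Delta .
\]

\begin{lemma}
\label{lem:identity}
Under Assumptions~\ref{ass:g}, \ref{ass:mono}, \ref{ass:kernel} and~\ref{ass:wd}, the map $B$ is $\frac12$-H\"older, so $w$ is well defined. For all $\theta,x$,
\begin{equation}
\label{eq:identity}
g(\theta,x)+P_\theta w(\theta,x)-w(\theta,x)=A\Delta+R(\theta,x),
\end{equation}
where $\|R(\theta,x)\|\le C\|\Delta\|^2+\|(P_\theta-P_*)\hat B\|_\infty\|\Delta\|$.
\end{lemma}

The left-hand side of \eqref{eq:identity} has mean $\bar g(\theta)$ under $\pi_\theta$, and mean $\cO(\alpha)$ under the stationary law of the algorithm. These two facts give the main theorem.

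\begin{theorem}
\label{thm:bias}
Let Assumptions~\ref{ass:g}--\ref{ass:kernel}, \ref{ass:stat} and~\ref{ass:wd} hold. Then $A$ is invertible, and the following bounds hold for all sufficiently small $\alpha$.
\begin{enumerate}[leftmargin=*,itemsep=0mm]
\item If $\Lambda_*$ is Lipschitz, then $\|\Bias(\alpha)\|\le C\alpha$.
\item If instead $\sup_x\|P_\theta(x,\cdot)-P_*(x,\cdot)\|_{\mathrm{TV}}\le C\|\Delta\|$ for all $\theta$, then again $\|\Bias(\alpha)\|\le C\alpha$.
\item With neither condition, $\|\Bias(\alpha)\|\le C\alpha^{3/4}$.
\end{enumerate}
\end{theorem}

The lemma and the theorem are proved in Appendix~\ref{app:bias}. Part~1 is Theorem~4.4 of \citet{hadavi}, with the regularity of $\Lambda_*$ that their proof uses made explicit. Indeed, their Lemma~4.3 is stated for Lipschitz functions, and the proof of their Lemma~D.3 applies it to $\Lambda_*$. The matrix that they assume to be non-singular is our $A$.

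Part~1 always applies when $\X$ is finite, or when $P_\theta$ does not depend on $\theta$. For the kernels discussed by \citet{hadavi}, part~2 avoids any study of the dependence of $\Lambda_*$ on $x$. The next two examples check its total variation condition; the standing assumptions are required as before.

\begin{example}[Metropolis--Hastings kernels]
Take a fixed proposal and a target proportional to $e^{-U(x;\theta)}$, where $\sup_x|U(x;\theta)-U(x;\theta^*)|\le C\|\Delta\|$. Since $t\mapsto\min\{1,e^t\}$ is $1$-Lipschitz, the acceptance probabilities at $\theta$ and $\theta^*$ differ by at most $2C\|\Delta\|$. This gives the condition of part~2.
\end{example}

\begin{example}[Clipped and projected Gaussian dynamics]
Let $P_\theta(x,\cdot)$ be the law of $T(m_\theta(x)+\sigma_\theta N)$, where $N$ is standard Gaussian and $T$ is a clipping or projection map. Suppose that $m_\theta(x)$ and the scalar $\sigma_\theta$ are Lipschitz in $\theta$, uniformly in $x$, and that $\inf_\theta\sigma_\theta>0$. The Gaussian laws are then Lipschitz in $\theta$ in total variation, and applying $T$ does not increase this distance. Projected Langevin dynamics is a special case.
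\end{example}

\subsection{Sharpness for Bounded Derivatives}
\label{sec:lower}
The exponent in part~3 cannot be improved. Let $d=1$, and let $\X=[0,1]\times[-1,1]$ carry the Euclidean metric, with points $x=(y,s)$. Write $\clip(t,a,b)=\min\{\max\{t,a\},b\}$ and set
\[
c(\theta):=\clip(\theta,0,1),\qquad \varphi(\theta,y):=\clip(\theta\sqrt y,-y,y).
\]
Consider the model
\begin{equation}
\label{eq:model}
g(\theta,x)=-\theta+s,\qquad
P_\theta(x,\cdot)=\delta_{(c(\theta),\,\varphi(\theta,y)/4)},\qquad
\xi_k\ \text{i.i.d.}\ \mathcal N(0,1).
\end{equation}

\begin{theorem}
\label{thm:lower}
For $\alpha\in(0,1)$, the model \eqref{eq:model} satisfies Assumptions~2.1--2.4, 4.1 and~4.2 of \citet{hadavi} as printed, and hence ours, with $\theta^*=0$ and $\Lambda_*(x)=\sqrt y/4$. There is $\kappa>0$ such that $\Bias(\alpha)\ge\kappa\alpha^{3/4}-\alpha$ for all such $\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The coordinate $y$ records the previous iterate, so the square root in $\Lambda_*$ produces a term $\theta^{3/2}$ in the mean field for small $\theta>0$. At the scale $\theta\asymp\sqrt\alpha$, this term has size $\alpha^{3/4}$. Thus no proof can give $\cO(\alpha)$ from boundedness of $\Lambda_*$ alone.

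\section{Conclusion}
The bias bound for decision-dependent SA follows from a one-step second-moment estimate and the identity \eqref{eq:identity}. The same identity proves that the linearized mean field is non-singular. It also isolates the one term, $(P_\theta-P_*)\hat B\,\Delta$, that \WD\ does not control to second order. Either condition in Theorem~\ref{thm:bias} makes this term quadratic and gives an $\cO(\alpha)$ bias. In general, the worst-case bias is of order $\alpha^{3/4}$.

\appendix

\section{Properties of the Poisson Equation}
\label{app:poisson}
\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
(1) Let $(Y,Y')$ be an optimal coupling of $P_\theta(x,\cdot)$ and $P_{\theta'}(x',\cdot)$. By Jensen's inequality, $\E\|f(Y)-f(Y')\|\le[f]_\beta(\E\,\dX(Y,Y'))^\beta$. Now apply Assumption~\ref{ass:kernel}.

(2) Iterate part~1 with $\theta'=\theta$. Since $P_\theta^tf$ has $\pi_\theta$-mean $\pi_\theta f$, we obtain
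\begin{equation}
\label{eq:decay}
[P_\theta^tf]_\beta\le r^{\beta t}[f]_\beta,\qquad
\|P_\theta^tf-\pi_\theta f\|_\infty\le r^{\beta t}[f]_\beta\,(\operatorname{diam}\X)^\beta .
\end{equation}
So the series for $\hat f$ converges in H\"older norm. Shifting its index gives the Poisson equation.

(3) By \eqref{eq:decay}, the $t$-th term of $u$ is bounded by $Cr^t$, uniformly in $(\theta,x)$. Hence $u$ is bounded, and shifting the index gives the identity in \eqref{eq:u}. Fix $\theta,\theta'$, and put
\[
\delta_t:=\|P_\theta^tg(\theta,\cdot)-P_{\theta'}^tg(\theta',\cdot)\|_\infty .
\]
Then $\delta_0\le L\|\theta-\theta'\|$. Part~1, applied to the $Lr^t$-Lipschitz function $P_{\theta'}^tg(\theta',\cdot)$, gives $\delta_{t+1}\le\delta_t+L^2r^t\|\theta-\theta'\|$. Thus $\delta_t\le C\|\theta-\theta'\|$ for all $t$, and letting $t\to\infty$ gives the same bound for $\|\bar g(\theta)-\bar g(\theta')\|$. The $t$-th terms of $u(\theta,x)$ and $u(\theta',x)$ therefore differ by at most
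\[
C\min\{r^t,\|\theta-\theta'\|\}\le Cr^{t/2}\|\theta-\theta'\|^{1/2}.
\]
Summing over $t$ completes the proof.
\end{proof}

\section{Second-Moment Analysis}
\label{app:mse}
\begin{proof}[Proof of Theorem~\ref{thm:mse}]
\textbf{Step 1: One-step drift.}
Let $\alpha\le1$ and put $\tD_k:=\Delta_k+\alpha u(\theta_k,X_k)$. Start the chain at $z=(\theta,x)$, and write $m:=1+\|\Delta\|^2$. Since $g$ is Lipschitz and $\X$ is compact, both $\|g(\theta,\cdot)\|_\infty$ and $\|\bar g(\theta)\|$ are at most $C\sqrt m$. Assumption~\ref{ass:noise} and the boundedness of $u$ then give
\begin{equation}
\label{eq:step}
\E_z\|\theta_1-\theta_0\|^2+\E_z\|\tD_1-\tD_0\|^2\le C\alpha^2m .
\end{equation}
Let $e:=\E_z[u(\theta_1,X_1)-u(\theta_0,X_1)]$. By \eqref{eq:u},
\[
\E_z[\tD_1-\tD_0]=\alpha(\bar g(\theta)+e),\qquad
\|e\|^2\le C\,\E_z\|\theta_1-\theta_0\|\le C\alpha m .
\]
Expand the square, and use $\|\tD_0-\Delta\|\le C\alpha$ and $2\langle\Delta,e\rangle\le\mu\|\Delta\|^2+\|e\|^2/\mu$. With Assumption~\ref{ass:mono}, this yields
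\begin{align*}
\E_z\|\tD_1\|^2-\|\tD_0\|^2
&\le2\alpha\langle\Delta,\bar g(\theta)+e\rangle+C\alpha^2m\\
&\le-\mu\alpha\|\Delta\|^2+C\alpha^2m
\;\le\;-\tfrac12\mu\alpha\|\Delta\|^2+C\alpha^2 .
\end{align*}
The last inequality holds for $\alpha\le\alpha_0$, if $\alpha_0$ is small enough.

\medskip\noindent
\textbf{Step 2: Passing to stationarity.}
Summing over $n$ steps with the Markov property gives
\[
\frac1n\sum_{k=0}^{n-1}\E_z\|\Delta_k\|^2\le C\alpha+\frac{2\|\tD_0\|^2}{\mu\alpha n}.
\]
Fix $M>0$. After truncating each $\|\Delta_k\|^2$ at $M$, we may integrate $z$ against any invariant law to get
\[
\E\min\{M,\|\Delta_0\|^2\}\le\E\min\Bigl\{M,\;C\alpha+\frac{2\|\tD_0\|^2}{\mu\alpha n}\Bigr\}.
\]
Let $n\to\infty$ by bounded convergence, and then let $M\to\infty$. This gives $\E\|\Delta_0\|^2\le C\alpha$. The second claim follows from \eqref{eq:step}.
\end{proof}

\section{Proof of the Bias Bound}
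\label{app:bias}
\begin{proof}[Proof of Lemma~\ref{lem:identity}]
By Lemma~\ref{lem:poisson}(1), the left-hand side of \eqref{eq:wd} is at most $C\|\Delta\|$ for every $\theta$. After enlarging the constant, \eqref{eq:wd} therefore holds on all of $\R^d$. Apply it at two points $x\ne x'$ with $\Delta=tv$, where $\|v\|=1$ and $t>0$. Since $(P_\theta-P_*)h$ is $2[h]_1$-Lipschitz,
\[
t\,\|(\Lambda_*(x)-\Lambda_*(x'))v\|\le C\bigl(\dX(x,x')+t^2\bigr).
\]
The choice $t=\dX(x,x')^{1/2}$ shows that $\Lambda_*$, and hence $B$, is $\frac12$-H\"older.

The Poisson equations $h-P_*h=g(\theta^*,\cdot)$ and $\hat B-P_*\hat B=J+\Lambda_*-A$ now give \eqref{eq:identity} with
\[
R(\theta,\cdot)=\bigl[g(\theta,\cdot)-g(\theta^*,\cdot)-J\Delta\bigr]
+\bigl[(P_\theta-P_*)h-\Lambda_*\Delta\bigr]
+(P_\theta-P_*)\hat B\,\Delta .
\]
Both brackets are bounded by $C\|\Delta\|^2$, by Assumption~\ref{ass:g} and \eqref{eq:wd}.
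\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Put $\beta=1$ in parts~1 and~2, and $\beta=\frac12$ in part~3. In each case $\|(P_\theta-P_*)\hat B\|_\infty\le C\|\Delta\|^\beta$. In parts~1 and~3 this follows from Lemma~\ref{lem:poisson}, because $B$ and hence $\hat B$ are $\beta$-H\"older. In part~2 it follows because $\hat B$ is bounded. Thus
\begin{equation}
\label{eq:R}
\|R(\theta,x)\|\le C\bigl(\|\Delta\|^2+\|\Delta\|^{1+\beta}\bigr).
\end{equation}

\noindent
\textbf{Step 1: Integration against $\pi_\theta$.}
The term $P_\theta w-w$ has mean zero under $\pi_\theta$, so \eqref{eq:identity} gives $\bar g(\theta)=A\Delta+o(\|\Delta\|)$. Take $\Delta=tv$ in Assumption~\ref{ass:mono} and let $t\downarrow0$. We get $\langle v,Av\rangle\le-\mu\|v\|^2$, and so $\|Av\|\ge\mu\|v\|$, for every $v\in\R^d$.

\medskip\noindent
\textbf{Step 2: Integration against the stationary law.}
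All expectations below are finite by Theorem~\ref{thm:mse}. Taking means in \eqref{eq:sa} gives $\E\,g(\theta_0,X_1)=0$. Also, $(\theta_0,X_0)$ and $(\theta_1,X_1)$ have the same law. Hence \eqref{eq:identity} gives
\begin{align*}
A\,\Bias(\alpha)+\E\,R(\theta_0,X_0)
&=\E\bigl[(g-w)(\theta_0,X_0)+w(\theta_0,X_1)\bigr]\\
&=\E\bigl[(g-w)(\theta_1,X_1)-(g-w)(\theta_0,X_1)\bigr].
\end{align*}
The function $g-w$ is Lipschitz in $\theta$, with constant $L+\|\hat B\|_\infty$. By Step~1, \eqref{eq:R}, Theorem~\ref{thm:mse} and Jensen's inequality,
\[
\mu\|\Bias(\alpha)\|\le C\,\E\bigl[\|\theta_1-\theta_0\|+\|\Delta_0\|^2+\|\Delta_0\|^{1+\beta}\bigr]\le C\alpha^{(1+\beta)/2}.\qedhere
\]
\end{proof}

\section{Details for the Lower Bound}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Regularity.}
We have $\varphi(\theta,y)=\operatorname{sign}(\theta)\min\{|\theta|\sqrt y,\,y\}$. The minimum equals $y$ for $y\le\theta^2$, and has slope at most $\frac12$ in $y$ for $y>\theta^2$. Hence $\varphi$ is $1$-Lipschitz in $y$. It is also $1$-Lipschitz in $\theta$, since $y\le1$. Moreover,
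\begin{equation}
\label{eq:phi}
|\varphi(\theta,y)|\le y,\qquad
|\varphi(\theta,y)-\theta\sqrt y|=(|\theta|\sqrt y-y)_+\le\theta^2/4,\qquad
\varphi(\theta,c(\theta))=c(\theta)^{3/2}.
\end{equation}
The map $g$ is affine with $|g|\le1+|\theta|$. The noise does not depend on $\theta$ and has moments of all orders. In $W_2$, the kernel is $\frac14$-Lipschitz in $x$ and $2$-Lipschitz in $\theta$. Its invariant law is the point mass at $(c(\theta),c(\theta)^{3/2}/4)$, so
\[
\bar g(\theta)=-\theta+\tfrac14c(\theta)^{3/2}.
\]
All difference quotients of $\bar g$ lie in $[-1,-\frac58]$. Thus $\bar g$ is globally Lipschitz and strongly monotone, with root $\theta^*=0$.

Since $P_*(x,\cdot)=\delta_{(0,0)}$, we have $h(x)=s$ and $(P_\theta-P_*)h(x)=\varphi(\theta,y)/4$. By \eqref{eq:phi}, condition \eqref{eq:wd} holds with $\Lambda_*(x)=\sqrt y/4$. Finally, $\pi_*\Lambda_*+\bar g'(0)=-1$ is non-singular.

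\medskip\noindent
\textbf{Step 2: The stationary law.}
The recursion reads
\[
y_{k+1}=c(\theta_k),\qquad s_{k+1}=\tfrac14\varphi(\theta_k,y_k),\qquad
\theta_{k+1}=(1-\alpha)\theta_k+\alpha s_{k+1}+\alpha\xi_{k+1}.
\]
For two copies driven by the same noise, put $D_k:=|\theta_k-\theta_k'|+\frac\alpha2|y_k-y_k'|$. Then
\[
D_{k+1}\le(1-\tfrac\alpha4)|\theta_k-\theta_k'|+\tfrac\alpha4|y_k-y_k'|\le(1-\tfrac\alpha4)D_k .
\]
By the contraction principle in $W_1$, the Markov chain $(\theta_k,y_k)$ has an invariant law with a finite first moment. It is the only invariant law, because the contraction holds pathwise. Since $s_{k+1}$ is a function of $(\theta_k,y_k)$, the full chain also has exactly one invariant law.

\medskip\noindent
\textbf{Step 3: The bias.}
Take a stationary version indexed by $k\in\mathbb Z$. Unrolling the recursion gives
\[
\theta_0=G+\alpha\sum_{j\ge0}(1-\alpha)^js_{-j},\qquad
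G:=\alpha\sum_{j\ge0}(1-\alpha)^j\xi_{-j}\sim\mathcal N\Bigl(0,\frac{\alpha}{2-\alpha}\Bigr).
\]
By \eqref{eq:phi} and stationarity, $\E|\theta_0-G|\le\E|s_0|\le\frac14\E\,c(\theta_0)$. Since $c$ is $1$-Lipschitz,
\[
\tfrac54\,\E\,c(\theta_0)\ge\E\,c(G)\ge\sqrt{\alpha/2}\;\mathbb P(\xi_1\ge1).
\]
Jensen's inequality now gives $\E[c(\theta_0)^{3/2}]\ge4\kappa\alpha^{3/4}$ for an absolute constant $\kappa>0$. Also $\E|\theta_0|\le2$, so $\E|\theta_1-\theta_0|\le4\alpha$. Taking means in the recursion and using \eqref{eq:phi}, we conclude that
\[
\Bias(\alpha)=\E[s_2]=\tfrac14\E\,\varphi(\theta_1,c(\theta_0))
\ge\tfrac14\E[c(\theta_0)^{3/2}]-\tfrac14\E|\theta_1-\theta_0|
\ge\kappa\alpha^{3/4}-\alpha.\qedhere
\]
\end{proof}

\end{document}
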